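# A Dense Retriever Can Determine Memory Value Without Exploring

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can value its memories from its retrieval log only if the log separates them. Behnam (2026) showed that a fixed retrieval size prevents this, that the nested sets of a fixed ranking can prevent it even when the size varies, and that departing from the ranking helps but can cost accuracy. We ask what an agent determines if it never departs from its ranking and only its queries vary. Let memories interact up to order $d$, and let a dense retriever have generic embeddings of dimension at least $2d+1$. We prove that any $d+1$ retrieval sizes, each at most half the store, determine the expected outcome of every retrievable set up to the second smallest of these sizes. For cosine similarity with $d\le2$, and for neighborly embeddings at every $d$, we find the kernel of the log exactly. With sizes below half the store, a memory's Shapley value is then determined if and only if $d+1$ sizes are used and the memory is retrieved with every $d-1$ others. The dimension $2d+1$ is optimal for every $d$, and it depends on neither the store nor the sizes.

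## 1 Introduction

An agent with a long-lived memory has to judge which entries help it, and usually its only evidence is what it retrieved and how well it then answered. Behnam (2026) made this precise: a memory's Shapley value is *determined* when the expected outcomes of the logged sets fix it. In that analysis the logged sets are arbitrary. A deployed agent produces special ones, because it scores each memory by an inner product with the query and takes the top few. This paper asks *which values such an agent determines if it always follows its own ranking*.

Three facts suggest that it determines few. First, *the sets of one query are nested*. Behnam shows that nesting can hide values at several sizes, and reports that deterministic top-$k$ determines a fraction $0.001$ of the memories on pooled HotpotQA. Second, *most sets cannot be retrieved*. In dimension $D$, only $O(n^D)$ subsets of $n$ memories are ever returned, and returning all subsets of size at most $k$ takes dimension $\min\{2k,n-1\}$ (Wang et al., 2026). Third, *the sizes may be far apart*. With sizes $3$, $5$ and $8$, no two logged sets differ by adding one memory, so no marginal contribution is observed.

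We study the queries at which several memories tie. Near a tie, every way of breaking it occurs, so the retriever runs a small factorial experiment on the tied memories. In high enough dimension a tie can be kept intact while it slides down the ranking. Sliding it to the retrieval cutoff carries information from a logged size to sizes that were never logged.

A small example shows the role of dimension. Place eight additive memories at the corners of a regular octagon and retrieve two or four of them. Every retrieved set is an arc of even length. Raising the even-numbered values and lowering the odd-numbered ones changes no outcome, so no value is determined. Now move the points generically off their plane, keeping them on a sphere in $\mathbb R^3$. The same two sizes determine all eight values.

We give three results. First, any $d+1$ sizes up to $n/2$ recover every size up to the second smallest. This gives a sufficient condition where only the necessity of $d+1$ sizes was known (Theorem 1). Second, for neighborly embeddings we list every change the log cannot see, which extends the Gottlieb–Kantor rank theorem from all $k$-subsets to those cut off by a hyperplane (Theorem 2). Third, both conclusions can fail in dimension $2d$ (Theorem 3). Appendix A discusses earlier work, and Appendix C the limitations.

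## 2 Background and Problem Formulation

**Preliminaries.** For $B\subseteq[n]$ let $x_B(S)=\mathbf 1[B\subseteq S]$, and let $s(S)=|S|$. Every set function has a unique expansion $v=\sum_B\theta_Bx_B$ in *dividends* $\theta_B$. Its Shapley values are $\varphi_i=\sum_{B\ni i}\theta_B/|B|$. Let $\mathcal P_e$ be the span of the $x_B$ with $|B|\le e$, so that $\mathcal P_e=\{0\}$ for $e<0$. Products are pointwise.

Following Behnam, we fix a *resolution* $d\ge1$ and suppose that the expected outcome $v$ lies in $\mathcal P_d$. An *invisible change* is an $h\in\mathcal P_d$ that vanishes on every logged set. A linear functional of $v$ is *determined* if it vanishes on every invisible change.

**Setting.** Memory $i$ has an embedding $u_i\in\mathbb R^D$, and a query $q\in Q\subseteq\mathbb R^D$ gives it the score $\langle q,u_i\rangle$. A pair $(A,Z)$ is a *tie* if, for some $q\in Q$ and threshold $\tau$, the memories of $A$ score above $\tau$, those of $Z$ score exactly $\tau$, and all others score below it. A set $S$ is *retrievable* if $(S,\emptyset)$ is a tie. We write $\mathcal F_k$ for the retrievable sets of size $k$, which are the possible top-$k$ sets.

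**Assumption 1 (Generic embeddings).** We have $n\ge2d+2$, and any $2d+2$ embeddings are affinely independent.

**Assumption 2 (Varied queries).** $Q$ is a nonempty open convex cone. Moreover, $Q+L=Q$ for a linear subspace $L$ on which the orthogonal projections of any $2d+1$ embeddings are affinely independent.

When $D\ge2d+1$, Assumption 1 holds for almost all embeddings in $\mathbb R^D$ or on its unit sphere. Assumption 2 then holds for $Q=\mathbb R^D$, and for an open half-space with a generic normal. It requires free variation in only $2d$ directions.

**Problem.** Fix a nonempty set $K$ of retrieval sizes. A log is *saturated* if its sets are exactly those of $\bigcup_{k\in K}\mathcal F_k$. Suppose the queries are i.i.d. with a positive density on $Q$, and sizes are drawn independently with positive probability on each $k\in K$. Each retrievable set is returned on an open set of queries, so the log is almost surely saturated after finitely many episodes. We ask what a saturated log determines.

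## 3 What a Dense Retriever Determines

Assumptions 1 and 2 hold throughout this section. The proofs are in Appendix B.

**Any $d+1$ sizes.** The first result needs no further condition on the embeddings and none on the spacing of the sizes.

**Theorem 1 (Few sizes recover the smaller ones).** *Let $K$ contain sizes $1\le k_0<k_1<\dots<k_d\le n/2$. A saturated log determines $v(S)$ for every retrievable set $S$ with $|S|\le k_1$, including $S=\emptyset$.*

In particular, the sizes $k-d,\dots,k$ determine as much as all sizes up to $k$ together. The proof divides an invisible change by $s-k$, once for each of $k_d,\dots,k_1$. A quotient need not have low order globally, but each division lowers its order at every tie (Lemma B.2).

**From sets to values.** The *reach* of a set $B$ is
$$\rho(B)=\min\{|A|+|B|:(A,B)\text{ is a tie}\},$$
with $\rho(B)=\infty$ if there is no such tie. Let $\rho_i$ be the largest reach of a $d$-set containing $i$.

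**Corollary 1 (The size a value needs).**

*(a) In the setting of Theorem 1, if $\rho_i\le k_1$, then $\varphi_i$ and all dividends $\theta_B$ with $i\in B$ are determined.*

*(b) If $\rho_i>dk$, then no log of retrievable sets of size at most $k$ determines $\varphi_i$.*

At $d=1$ the two parts meet: any two sizes up to $n/2$ determine the value of every memory that is ever retrieved.

**The whole kernel.** Call the embeddings *$r$-neighborly* if $(\emptyset,E)$ is a tie whenever $|E|\le r$, so that any $r$ memories can share first place. All embeddings are $0$-neighborly. Distinct unit vectors lying in $Q$ are $1$-neighborly, because the query $u_i$ ranks $i$ first. The next theorem therefore covers cosine similarity at $d=1$ and $d=2$ whenever the embeddings are themselves possible queries.

**Theorem 2 (All invisible changes).** *Let the embeddings be $(d-1)$-neighborly, and let every size in $K$ lie between $d$ and $n/2$. For a saturated log, let $\mathcal U$ be the family of $d$-sets contained in no logged set. The space of invisible changes is*
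$$\operatorname{span}\{x_B:B\in\mathcal U\}\ \oplus\ \pi_K\,\mathcal P_{d-|K|},\qquad \pi_K=\prod_{k\in K}(s-k).$$

Both summands are invisible in any log with these sizes that misses the sets in $\mathcal U$. At given sizes, exploration can therefore determine more only by bringing together memories that the ranking never retrieves together.

**Corollary 2 (Co-retrieval decides).** *Assume the hypotheses of Theorem 2.*

*(a) If all sizes are below $n/2$, then $\varphi_i$ is determined if and only if $|K|\ge d+1$ and every $d$-set containing $i$ lies in a logged set.*

*(b) For each $k\in K$, the nonzero columns of the matrix $\big(\mathbf 1[B\subseteq S]\big)_{S\in\mathcal F_k,\ |B|=d}$ are linearly independent.*

This is consistent with the HotpotQA measurement. That log repeats $300$ queries at three sizes, so it has at most $900$ distinct rows for $2{,}971$ memories. The obstruction from nesting disappears when the queries vary enough.

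**Values that depend on the query.** In Behnam's model, $v$ is the mean over queries of functions $v_q$ with values in $[0,1]$. The query affects both the retrieved set and the outcome, so a determined value can still be confounded. Analytic dependence on the query removes this obstacle.

**Proposition 1 (Query-dependent values).** *Draw queries and sizes as in Section 2. Suppose every $v_q$ lies in $\mathcal P_d$, with dividends real-analytic in $q$ on $Q\setminus\{0\}$. If the saturated log determines $\varphi_i$, then the joint law of query, retrieved set and outcome identifies $\varphi_i(v_q)$ for every $q\in Q\setminus\{0\}$, and hence identifies $\varphi_i(v)$.*

## 4 The Dimension That Valuation Needs

Assumption 1 forces $D\ge2d+1$. With one dimension fewer, Theorems 1 and 2 fail even for unit vectors whose $d$-sets all have the least possible reach.

**Theorem 3 (Dimension $2d$ is not enough).** *For every $d\ge1$ and even $n\ge2d+2$, there are $d$-neighborly unit vectors in $\mathbb R^{2d}$, any $2d+1$ of them affinely independent, with the following property for $Q=\mathbb R^{2d}$. If all logged sizes have the parity of $d+1$, then however many sizes are used:*

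*(a) no dividend of order $d$ is determined;*

*(b) no $v(S)$ with $|S|\equiv d\pmod 2$ is determined;*

*(c) if $d$ is odd and $n$ is large enough in terms of $d$, no Shapley value is determined.*

Below $2d$, the failure affects every embedding.

**Proposition 2 (Low dimension).** *For any embeddings in dimension $D\le2d-1$, a log of retrievable sets of size at most $k$ determines at most $2d\,4^dk$ Shapley values, whatever the size of the store.*

| Dimension | What following the ranking determines |
|---|---|
| $D\le2d-1$ | at most $2d\,4^dk$ values |
| $D=2d$ | possibly no dividend of order $d$, even with many sizes |
| $D\ge2d+1$, generic | from $d+1$ sizes, every value with $\rho_i\le k_1$ |

## 5 Conclusion

Varied queries turn a dense retriever into an experiment. With generic embeddings of dimension $2d+1$, any $d+1$ sizes determine the values within reach of the second smallest, and the agent never has to retrieve out of order. For neighborly embeddings, the log loses information only through too few sizes and through sets that never appear together. How many queries this takes for trained embeddings remains open.

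## Appendix A Related Work

**Valuation from logs.** The model and the notions of a determined value and an invisible change are from Behnam (2026). That paper finds the invisible changes $(s-k)x_B$ and $\pi_K$, and shows that at most $d$ sizes below $n/2$ determine no value. Theorem 2 supplies a converse for dense retrieval. Hu and Wang (2023) and Uribarri and Matakos (2026) study exact Shapley values of low-order games when the coalitions can be chosen freely. The idea that varied contexts can replace exploration is familiar from bandits (Bastani et al., 2021).

**Inclusion matrices.** Gottlieb (1966) and Kantor (1972) proved that the inclusion matrix of $d$-sets in all $k$-subsets has full rank. Grosu et al. (2013) and Plaza and Xiang (2016) show that the rank survives the deletion of limited families of rows. Corollary 2(b) allows a geometric family of only $O(n^D)$ rows, even at $k=n/2$.

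**Retrievable sets.** Weller et al. (2025) and Wang et al. (2026) ask what dimension lets a retriever return every small subset. Valuation needs only that the returned sets span, which is why our threshold depends on $d$ and not on $k$. Varchenko and Gelfand (1987) describe the polynomial relations on all chambers of a hyperplane arrangement, which here means logging every size. Our results concern a few levels of the arrangement. At $d=1$, Theorem 1 is a discrete analogue of the two-radius theorems for the Pompeiu problem (Zalcman, 1972).

**Borrowed tools.** Ties are the $(i,j)$-partitions of Andrzejak and Welzl (2003), and turning a hyperplane about fixed points is standard in $k$-set theory. Testing degree by alternating sums around a face follows Varchenko and Gelfand. Signed sums over disjoint pairs come from design theory (Graver and Jurkat, 1973). Proposition 2 adapts the counting argument of Bárány et al. (1989).

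## Appendix B Proofs

### B.1 Moving ties

Let $V\subseteq\mathbb R^n$ be the space of vectors $y=(\langle q,u_i\rangle-\tau)_{i\in[n]}$ with $q\in\mathbb R^D$ and $\tau\in\mathbb R$. Let $Y$ consist of those with $q\in Q$, and $W$ of those with $q\in L$. Then $Y$ is an open convex cone in $V$, $Y+W=Y$, and $W$ contains the all-ones vector $\mathbf 1$.

Write $\operatorname{pos}y$ and $\operatorname{zero}y$ for the sets of positive and zero coordinates. The ties are the pairs $(\operatorname{pos}y,\operatorname{zero}y)$ with $y\in Y$. By the two assumptions, any $2d+2$ coordinates are linearly independent as functionals on $V$, and any $2d+1$ are independent on $W$. Let $V_Z$ be the subspace of $V$ that vanishes on $Z$.

There is a *step* between $(A,Z)$ and $(A\cup\{j\},Z)$ if $(A,Z\cup\{j\})$ is a tie, where $j\notin A\cup Z$. A *path* is a sequence of steps, taken in either direction.

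**Lemma B.1 (Ties).**

*(a) If $(A,Z)$ is a tie with $|Z|\le2d+2$, and $C,Z'\subseteq Z$ are disjoint, then $(A\cup C,Z')$ is a tie.*

*(b) From every tie $(A,Z)$ with $|Z|\le2d$, a path leads to a tie $(A',Z)$ with $|A'|\ge(n-|Z|)/2$.*

*(c) Any two ties $(A,Z)$ and $(A',Z)$ with $|Z|\le2d$ are joined by a path whose first components lie in $A\cup A'$.*

*(d) If $y\in Y$ vanishes on a set $B$ with $|B|\le2d$ and is negative outside $U$, then $\rho(B)\le|U|$.*

*Proof.* (a) Take $y$ realizing the tie. Add a small vector of $V$ that is positive on $C$, zero on $Z'$ and negative on the rest of $Z$.

(b, c) We choose a vector $w$ with $\operatorname{zero}w=Z$. For (b), each coordinate outside $Z$ is a nonzero functional on $W\cap V_Z$, so such a $w$ exists in $W$. Changing its sign if necessary gives $|\operatorname{pos}w|\ge(n-|Z|)/2$. For (c), let $w\in Y$ realize $(A',Z)$.

Let $y$ realize $(A,Z)$. For distinct $j,l\notin Z$, the functional $y\mapsto y_j/w_j-y_l/w_l$ is nonzero on $V_Z$, because $|Z|+2\le2d+2$. After a small perturbation of $y$ within $V_Z$, the ratios $y_j/w_j$ are therefore distinct. The ray $y+tw$, $t\ge0$, stays in $Y$, and its coordinates change sign one at a time. Each change is a step. The path ends at $(\operatorname{pos}w,Z)$, and its first components lie in $A\cup\operatorname{pos}w$.

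(d) A small generic perturbation within $V_B$ has zero set exactly $B$ and remains negative outside $U$. ∎

### B.2 Dividing by the size

Let $f$ be a function on the retrievable sets of size at most $k$. For a tie $(A,B)$ with $|B|\le d+1$ and $|A|+|B|\le k$, put
$$\partial_Bf(A)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}f(A\cup C).$$
All the sets $A\cup C$ are retrievable by Lemma B.1(a). Call $f$ *locally $e$-additive up to size $k$* if $\partial_Bf(A)=0$ for all such ties with $|B|=e+1$. For $e=-1$ this means $f=0$.

Every element of $\mathcal P_e$ is locally $e$-additive. We use two identities:
$$\partial_{B\cup\{j\}}g(A)=\partial_Bg(A\cup\{j\})-\partial_Bg(A),\tag{1}$$
$$\partial_X\big[(s-k)g\big](A)=(|A|+|X|-k)\,\partial_Xg(A)+\sum_{x\in X}\partial_{X\setminus\{x\}}g(A).\tag{2}$$
Identity (1) is immediate. For (2), note that $\partial_Xg(A)$ is the dividend of $X$ in the function $C\mapsto g(A\cup C)$ on subsets of $X$. Multiply this function by $|A|-k+\sum_{i\in X}x_{\{i\}}$ and read off the dividend of $X$.

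**Lemma B.2 (Division lowers the local order).** *Let $0\le e\le d$ and $k\le n/2$. If $f$ is locally $e$-additive up to size $k$ and vanishes on $\mathcal F_k$, then $g=f/(s-k)$ is locally $(e-1)$-additive up to size $k-1$.*

*Proof.* Set $g=0$ on $\mathcal F_k$, so that $f=(s-k)g$ on all retrievable sets of size at most $k$.

Let $0\le m\le e$. Take $m$ disjoint ordered pairs $M=\{(a_1,b_1),\dots,(a_m,b_m)\}$ of memories and a set $B$ of $e-m$ further memories. Let $Z$ be the set of all these $e+m$ memories. A *transversal* $T$ picks one member of each pair, and its sign $\epsilon(T)$ is $-1$ to the number of $b_r$ it picks. For a tie $(A,Z)$ with $|A|\le k-e$, define
$$\Gamma(A)=\sum_T\epsilon(T)\,\partial_{T\cup B}\,g(A).$$
We prove by downward induction on $m$, for all $M$ and $B$, that
$$\Gamma(A)=0\quad\text{whenever }|A|\le k-e-1.\tag{3}$$
The case $m=0$ is the lemma.

*One step.* Let $(A,Z\cup\{j\})$ be a tie with $\ell=k-e-1-|A|\ge0$. For each transversal, $X=T\cup B\cup\{j\}$ has $e+1$ elements, and $(A,X)$ is a tie by Lemma B.1(a). Hence $\partial_Xf(A)=0$. Expand this by (2), multiply by $\epsilon(T)$, and sum over $T$. The contributions are as follows.

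- The first term of (2) gives $-\ell\,\big(\Gamma(A\cup\{j\})-\Gamma(A)\big)$, by (1).
- Deleting $j$ from $X$ gives $\Gamma(A)$.
- Deleting the chosen member of the $r$-th pair gives $0$. The two choices from that pair leave the same set and have opposite signs.
- Deleting an element $x\in B$ gives $\Gamma(A)$. Indeed, $\Gamma(A)$ minus this contribution is the sum in (3) for the pairs $M\cup\{(x,j)\}$ and the set $B\setminus\{x\}$, at the tie $(A,Z\cup\{j\})$. That sum vanishes by induction.

When $m=e$, the set $B$ is empty and no induction hypothesis is used. In all cases we obtain
$$\ell\,\Gamma(A\cup\{j\})=(\ell+e-m+1)\,\Gamma(A).\tag{4}$$
If $\ell=0$, this gives $\Gamma(A)=0$. If $\ell>0$, it shows that $\Gamma$ vanishes at one end of the step exactly when it vanishes at the other.

*Sliding to the cutoff.* Take any tie $(A,Z)$ with $|A|\le k-e-1$. Since $|Z|\le2e$, Lemma B.1(b) gives a path to a tie whose first component has size at least $n/2-e\ge k-e$. Stop the path when this size first equals $k-e$. The last step has $\ell=0$, so $\Gamma$ vanishes just before it. All earlier steps have $\ell>0$, so (4) carries the zero back to $A$. This proves (3). ∎

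### B.3 Any $d+1$ sizes

*Proof of Theorem 1.* Let $h$ be an invisible change. It is locally $d$-additive up to size $k_d$ and vanishes on $\mathcal F_{k_d}$. By Lemma B.2, $h/(s-k_d)$ is locally $(d-1)$-additive up to size $k_d-1\ge k_{d-1}$. It still vanishes at the smaller logged sizes. Repeating the division shows that
$$g=\frac{h}{(s-k_1)\cdots(s-k_d)}$$
is locally $0$-additive up to size $k_1-1$.

By Lemma B.1(c), every retrievable set is joined to $\emptyset$ by a path through its own subsets. Hence $g$ is constant. It vanishes on $\mathcal F_{k_0}$, which is nonempty because a generic query gives distinct scores. Thus $h$ vanishes on all retrievable sets of size below $k_1$. It vanishes on $\mathcal F_{k_1}$ by hypothesis. ∎

*Proof of Corollary 1.* (a) Let $h=\sum_Bh_Bx_B$ be invisible, and let $i\in B$ with $|B|\le d$. Extend $B$ to a $d$-set and apply Lemma B.1(a) to obtain a tie $(A,B)$ with $|A|+|B|\le k_1$. By Theorem 1,
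$$0=\partial_Bh(A)=h_B+\sum_{\emptyset\ne C\subseteq A}h_{B\cup C}.$$
Downward induction on $|B|$ gives $h_B=0$ for every $B\ni i$, and so $\varphi_i(h)=0$.

(b) Suppose $\varphi_i$ is determined, and fix a $d$-set $B\ni i$. For $\sigma\subseteq B$, the function $\mathbf 1[S\cap B=\sigma]$ lies in $\mathcal P_d$. The marginal contributions of $i$ to it have one sign and are not all zero, so its Shapley value at $i$ is nonzero. This function is therefore not invisible, and some logged set $S_\sigma$ meets $B$ in exactly $\sigma$. Let $y^\sigma\in Y$ realize $(S_\sigma,\emptyset)$.

The restrictions $y^\sigma|_B$ with $\sigma\neq\emptyset$ generate a cone containing $\mathbf 1\in\mathbb R^B$. Otherwise Farkas' lemma gives $c$ with $\langle c,\mathbf 1\rangle>0$ and $\langle c,y^\sigma|_B\rangle\le0$ for all nonempty $\sigma$. The second inequality fails for $\sigma=\{b:c_b>0\}$.

By Carathéodory's theorem for cones, $\sum_\sigma\lambda_\sigma y^\sigma|_B=\mathbf 1$ for some $\lambda\ge0$ with at most $d$ nonzero entries. The vector $\sum_\sigma\lambda_\sigma y^\sigma-\mathbf 1$ lies in $Y$, vanishes on $B$, and is negative outside a union of at most $d$ logged sets. Lemma B.1(d) gives $\rho(B)\le dk$. ∎

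### B.4 The whole kernel

**Lemma B.3 (From local to global).** *Let the embeddings be $(d-1)$-neighborly, and let $-1\le e\le\min\{d-1,k\}$. A function $g$ that is locally $e$-additive up to size $k$ agrees with an element of $\mathcal P_e$ on all retrievable sets of size at most $k$.*

*Proof.* We use induction on $e$, the case $e=-1$ being the definition. Let $(A,E)$ be a tie with $|E|=e$ and $|A|+e\le k$. Since $(\emptyset,E)$ is also a tie, Lemma B.1(c) joins the two through subsets of $A$. By (1) and local $e$-additivity, $\partial_Eg$ is unchanged at each step. So $\partial_Eg(A)=\partial_Eg(\emptyset)$. Consequently
$$g-\sum_{|E|=e}\partial_Eg(\emptyset)\,x_E$$
is locally $(e-1)$-additive up to size $k$, and the induction hypothesis applies. ∎

*Proof of Theorem 2.* Both summands consist of invisible changes. For the converse, let $h$ be invisible and let $k=\max K$.

*The largest size.* Lemmas B.2 and B.3 give $g\in\mathcal P_{d-1}$ such that $r=h-(s-k)g$ vanishes on all retrievable sets of size at most $k$. By neighborliness, every set of size below $d$ is retrievable. Hence $r=\sum_{|B|=d}r_Bx_B$.

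Suppose a $d$-set $B$ lies in a logged set $S$, realized by $y\in Y$. For each $b\in B$, choose $y^b\in Y$ that is zero on $B\setminus\{b\}$ and negative elsewhere. Scale it so that its $b$-th coordinate is $-y_b$. Then $y+\sum_by^b$ vanishes on $B$ and is negative outside $S$. Lemma B.1(d) gives a tie $(A,B)$ with $|A|+d\le k$, so $r_B=\partial_Br(A)=0$. Thus $r$ lies in the first summand.

*The other sizes.* For each other $k'\in K$, both $h$ and $r$ vanish on $\mathcal F_{k'}$, so $g$ does too.

Now let $p\in\mathcal P_e$ vanish on $\mathcal F_{k'}$, where $0\le e\le d-1$. The same two lemmas give $p'\in\mathcal P_{e-1}$ such that $p-(s-k')p'$ vanishes on all sets of size below $d$. This difference lies in $\mathcal P_{d-1}$, so it is zero. The quotient $p'$ vanishes at every other size at which $p$ does. Starting from $g$ and removing the sizes one at a time gives $h-r\in\pi_K\mathcal P_{d-|K|}$.

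*Directness.* The function $\pi_K$ is nonzero on sets of size below $d$. Therefore, for $p\in\mathcal P_{d-1}$,
$$\pi_Kp\in\operatorname{span}\{x_B:|B|=d\}\quad\Longrightarrow\quad p=0,\tag{5}$$
because such a $p$ vanishes on every set of size below $d$. ∎

*Proof of Corollary 2.* (a) If $|K|\le d$, then $\pi_K$ is invisible. By symmetry and efficiency, each of its Shapley values equals $(\pi_K([n])-\pi_K(\emptyset))/n$. This is nonzero because $n-k>k$ for every $k\in K$, as in Behnam's Corollary B.1. If $|K|>d$, the invisible changes are spanned by the $x_B$ with $B\in\mathcal U$, and $\varphi_i(x_B)=\mathbf 1[i\in B]/d$.

(b) Apply Theorem 2 to the single size $k$. A dependence among the nonzero columns is an invisible change $f$ spanned by the $x_B$ with $|B|=d$ and $B\notin\mathcal U$. Write $f=r+(s-k)p$ as in the theorem. Then (5), applied to $f-r$, gives $p=0$. So $f=r$, and their disjoint supports force $f=0$. ∎

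*Proof of Proposition 1.* Fix a set $S$ of the saturated log. The law gives $v_q(S)$ for almost every $q$ in the nonempty open set of queries that retrieve $S$. The function $q\mapsto v_q(S)$ is analytic on the connected set $Q\setminus\{0\}$, so it is identified everywhere on that set. Since $\varphi_i$ is determined, there are constants $c_S$ with $\varphi_i(f)=\sum_Sc_Sf(S)$ for all $f\in\mathcal P_d$, where the sum runs over logged sets. Take $f=v_q$, and then average over $q$. ∎

### B.5 Dimension

*Proof of Theorem 3.* Put $t_i=2\pi i/n$ and
$$u_i=d^{-1/2}\big(\cos t_i,\sin t_i,\dots,\cos(dt_i),\sin(dt_i)\big).$$
Scores minus thresholds are exactly the trigonometric polynomials of degree at most $d$, evaluated at the $t_i$. A nonzero one has at most $2d$ zeros on the circle, so any $2d+1$ embeddings are affinely independent. The polynomials $-\prod_{b\in E}(1-\cos(t-t_b))$ show that the embeddings are $d$-neighborly.

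The bound on zeros also shows that a retrievable set is a union of at most $d$ cyclic intervals. Let $a(S)=\sum_{i\in S}(-1)^i$. Since $n$ is even, each interval contributes $0$ or $\pm1$, so $|a(S)|\le d$ on retrievable sets. For every set, $a(S)\equiv|S|\pmod2$. Define
$$h=P(a)\in\mathcal P_d,\qquad P(z)=\prod_{j=0}^{d-1}(z-d+1+2j).$$
The roots of $P$ are exactly the integers in $[-d,d]$ with the parity of $d+1$. Hence $h$ is invisible.

The dividend of $h$ on each $d$-set is $\pm d!$, which proves (a). If $|S|\equiv d\pmod2$, then $a(S)$ is not a root of $P$, which proves (b).

For (c), let $i$ be even. Then $\varphi_i(h)=\mathbb E[P(\xi+1)-P(\xi)]$, where $\xi$ is the value of $a$ on the predecessors of $i$ in a uniformly random order. For $d=1$ this equals $1$.

For odd $d\ge3$, the polynomial $P(z+1)-P(z)$ is bounded below and tends to $+\infty$ as $|z|\to\infty$. The number of predecessors is uniform on $\{0,\dots,n-1\}$, so the hypergeometric central limit theorem gives $|\xi|\to\infty$ in probability as $n\to\infty$. Thus $\varphi_i(h)>0$ for large $n$. Shifting the indices by one sends $h$ to $-h$, so the odd-numbered memories have nonzero values as well. ∎

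*Proof of Proposition 2.* Let $I$ be the set of memories with determined values, and suppose $|I|>2d\,4^dk$. Every nonempty $B\subseteq I$ with $|B|\le d$ lies in some logged set $S_B$. Otherwise $x_B$ would be an invisible change that moves a value in $I$.

Choose a uniformly random sequence $R$ of $2d+1$ distinct members of $I$. There are fewer than $4^d$ choices of between $1$ and $d$ positions. Given the set $B$ in those positions, each of the at most $2d$ other entries lies in $S_B$ with probability at most $k/|I|$. By the union bound, some $R$ satisfies $S_B\cap R=B$ for every nonempty $B\subseteq R$ with $|B|\le d$.

Since $|R|\ge D+2$, Radon's theorem splits $R$ into two nonempty parts whose embeddings have intersecting convex hulls. The smaller part $B$ has at most $d$ elements. But the hyperplane that cuts off $S_B$ strictly separates $B$ from $R\setminus B$, a contradiction. ∎

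## Appendix C Discussion

**Scope.** The size $k_1$ in Theorem 1 cannot be raised in general. If memory $i$ first becomes retrievable at size $k_1+1\notin K$, where $K=\{k_0,\dots,k_d\}$, then $x_{\{i\}}\prod_{j\ge2}(s-k_j)$ is invisible and is nonzero on a retrievable set of that size. At $d=2$, the same change moves the dividend of every pair containing $i$, including pairs that are retrieved together. So Theorem 2 needs a hypothesis such as neighborliness.

**Limitations.** The results concern identifiability, and we report no experiments. They do not apply to a fixed finite list of questions, which violates Assumption 2. They also give no rate that is uniform over embeddings. In the octagon example, the informative sets become arbitrarily rare as the points approach their plane. Exploration may therefore still shorten the log and narrow confidence intervals, even where it cannot enlarge the set of determined values.
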